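\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sc}{\mathcal S_{\mathrm{coef}}}
\newcommand{\Sr}{\mathcal S_{\mathrm{rot}}}
\newcommand{\Sa}{\mathcal S_{\mathrm{all}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{Monotonicity vs Accuracy in Gaussian Linear Regression\\ under Concept Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With isotropic features, optimally tuned ridge regression has a weak concept shift phase: more data keeps helping as long as the input-label relationship changes only moderately at test time. We ask what it costs \emph{any} consistent learner to retain such a phase in anisotropic Gaussian linear regression. For Gaussian random tasks, we find the smallest expected risk compatible with the whole isotropic weak phase, exactly and at every sample size. For coefficient vectors in the unit ball, we find the minimax cost of an arbitrarily small weak phase, up to constants and for every covariance spectrum. When the eigenvalues decay as $i^{-\alpha}$, the optimal in-distribution scaling exponent falls from $\alpha/(\alpha+1)$ to $2\alpha/(2\alpha+3)$ if data must never hurt under small shifts that preserve the signal power. It falls to $\alpha/(\alpha+2)$ if data must never hurt under any shift that is small in prediction norm, and here we also find the sharp constant. For $\alpha>3/2$ and $\alpha>1$ respectively, learners with polynomially bounded fourth moments suffer these slower rates at \emph{every} nonzero coefficient vector in the open ball.
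\end{abstract}

\section{Weak concept shift}

A model is often tested on a task slightly different from the one that produced its training data. Some loss of accuracy is then unavoidable. One may still hope that collecting more data does no harm.

Nguyen, Schwab and Ngampruetikorn~\cite{nsn} made this hope precise for \emph{concept shift}, in which the regression coefficients change at test time and the inputs do not. They describe a shift by a scaling factor $\kappa$ and an angle $\theta$. For isotropic features in the high dimensional limit, the test risk of optimally tuned ridge regression decreases with sample size whenever $\kappa\cos\theta>1/2$. This is the weak phase. For anisotropic features they find nonmonotonic learning curves. They also give an example in which a structured penalty restores the isotropic behavior.

That example suggests that the weak phase might extend to all covariances, given a better learner. We show that in general it extends only at a price in accuracy, and we determine the price. Our lower bounds cover nonlinear and randomized learners, including those that know the covariance and the noise level.

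The obstruction is the following. A shift changes the risk by a term that is \emph{linear} in the learner's bias, whereas the in-distribution risk is quadratic in it. A learner with a weak phase must therefore have very little bias, and it pays for this in variance. How little bias it can have depends on the geometry of the permitted shifts.

We prove four results for the expected risk in Gaussian linear regression:
\begin{enumerate}
\item For Gaussian random tasks, we identify the best learner that retains the entire region $\kappa\cos\theta>1/2$. Its risk can exceed the Bayes risk by an unbounded factor (Theorem~\ref{thm:full}).
\item For coefficients in the unit ball, we give matching upper and lower bounds for three families of arbitrarily small shifts. Power-law features yield three different scaling exponents (Theorem~\ref{thm:three}).
\item For power-law features, we find the sharp constant for the largest family. Under fast enough spectral decay and a moment condition, the slower rates apply to each fixed nonzero interior concept (Theorem~\ref{thm:every}).
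\item For power-law features, any learner whose worst-case exponent exceeds $\alpha/(\alpha+2)$ is hurt by more data infinitely often, for a fixed concept and a fixed, arbitrarily small shift (Theorem~\ref{thm:fast}).
\end{enumerate}

\section{Regression setting}\label{sec:setting}

\paragraph{Data.}
We observe $N$ iid pairs with $y=\beta\tran x+\xi$, where $x\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. We take $\Sigma$ diagonal, with $P$ positive eigenvalues $1=s_1\ge s_2\ge\cdots$. We allow $P=\infty$ provided that $s_i\to0$. For finite $P$ we set $s_i=0$ when $i>P$. In whitened coordinates,
\begin{equation}
y=w\tran z+\xi,\qquad w=\Sigma^{1/2}\beta,\qquad z_i\ \text{iid}\ \mathcal N(0,1).
\end{equation}
We call $w$ the concept. At test time the inputs have the same law and the concept is $\tilde w=\Sigma^{1/2}\tilde\beta$, which may be any square-summable vector. Thus $\|w\|^2$ is the signal power, and $\|\tilde w-w\|$ is the size of the shift in prediction norm. We put $\kappa=\|\tilde w\|/\|w\|$ and let $\theta$ be the angle between $w$ and $\tilde w$. For $\Sigma=I$ these are the parameters of Ref~\cite{nsn}.

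\paragraph{Model.}
A \emph{learner} is any sequence of possibly randomized estimators $\hat w_N$, $N\ge0$, with finite second moments. It predicts $\hat w_N\tran z$. It may depend on $\Sigma$, on $\sigma$ and on the family of shifts under consideration, but it is not told $\tilde w$.

\paragraph{Risk.}
The prediction risk is $R_N(w,\tilde w)=\E_w\|\hat w_N-\tilde w\|^2$. We write $R_N(w)=R_N(w,w)$ for the in-distribution risk and $b_N(w)=\E_w\hat w_N-w$ for the bias vector. Then $\|b_N\|^2\le R_N$, and
\begin{equation}\label{eq:risk}
R_N(w,w+h)=R_N(w)-2\ip{b_N(w)}{h}+\|h\|^2 .
\end{equation}
The learner is \emph{consistent} at $w$ if $R_N(w)\to0$. In that case the shifted risk tends to $\|h\|^2$. A nonincreasing sequence lies above its limit, so if more data never hurts under the shift $h$, then
\begin{equation}\label{eq:key}
2\ip{b_N(w)}{h}\le R_N(w).
\end{equation}
This is the only consequence of monotonicity that our lower bounds use.

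\section{High dimensional limit}\label{sec:full}

We first ask for the whole isotropic weak phase. Let $P$ be finite, and draw the task at random, as in in-context regression: $w\sim\mathcal N(0,\Gamma)$, where $\Gamma$ is known, diagonal and positive definite, with $\tr\Gamma=1$. In this section a shift is any square-integrable random vector $\tilde w$ that is independent of the data and of the learner's randomness given $w$. We set $\kappa^2=\E\|\tilde w\|^2$ and $\kappa\cos\theta=\E\ip{w}{\tilde w}$, and we average all risks over tasks. A learner has the \emph{full weak phase} if its in-distribution risk tends to zero and its shifted risk is nonincreasing in $N$ whenever $\kappa\cos\theta>1/2$.

Let $m_N$ be the posterior mean of $w$, which is ridge regression with the optimal structured penalty. It satisfies $\E[m_N\mid w]=M_Nw$ for a diagonal matrix $M_N$, invertible when $N\ge1$. Define
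\begin{equation}
U_N=\tr(\Gamma M_N^{-1})-1,\qquad \hat w_N^*=\frac{M_N^{-1}m_N}{1+U_N},
\end{equation}
with $U_0=\infty$ and $\hat w^*_0=0$. This learner undoes the feature-dependent shrinkage of $m_N$ and then shrinks all features equally.

\begin{theorem}\label{thm:full}
In the Gaussian task model, the following hold.
\begin{enumerate}
\item[(a)] Every learner with the full weak phase has in-distribution risk at least $U_N/(1+U_N)$ for every $N\ge1$.
\item[(b)] The learner $\hat w^*_N$ has the full weak phase and attains this bound at every $N$. Its risk under any shift is
\[
\kappa^2+\frac{1-2\kappa\cos\theta}{1+U_N},\qquad\text{where } U_N\downarrow0 .
\]
\item[(c)] Suppose the features form finitely many groups. Group $\tau$ contains a fixed fraction $\rho_\tau>0$ of the features and a fixed fraction $\pi_\tau>0$ of the signal, with $\Gamma_{ii}=g_\tau/P$ and $g_\tau=\pi_\tau/\rho_\tau$ on that group. As $N,P\to\infty$ with $P/N\to\gamma\in(0,\infty)$, $U_N$ and the Bayes risk converge to the unique positive solution $(U,\mathcal R_{\rm B})$ of
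\begin{equation}\label{eq:U}
U=\gamma(\sigma^2+\mathcal R_{\rm B}),\qquad \mathcal R_{\rm B}=\sum_\tau\rho_\tau\frac{g_\tau U}{g_\tau+U}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:full}. Since $\sum_\tau\rho_\tau g_\tau=1$, Jensen's inequality gives $\mathcal R_{\rm B}\le U/(1+U)$, with equality exactly when $\pi_\tau=\rho_\tau$ for all $\tau$. The structured-penalty example of Ref~\cite{nsn} has $\pi_\pm=\rho_\pm=1/2$, so it falls in the one case where the full weak phase is asymptotically free.

At the other extreme, fix $\gamma$ and let one group have $\rho_+\to0$ and $\pi_+\to1$. Then $\mathcal R_{\rm B}\le\rho_+U+1-\pi_+\to0$. The limiting risk of a learner with the full weak phase stays above $\gamma\sigma^2/(1+\gamma\sigma^2)$. Such a learner pays for all $P$ features even though almost all of the signal lies in a few known ones.

\section{Small shifts}\label{sec:small}

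The region $\kappa\cos\theta>1/2$ contains large shifts, and Theorem~\ref{thm:full}(a) uses them. We now ask only for an arbitrarily small neighborhood of the training concept. Concepts are deterministic from here on and range over
\[
\mathcal W=\{w=\Sigma^{1/2}\beta:\|\beta\|\le1\}.
\]
Fix $\delta\in(0,1/4)$. We consider three families of shifts, all subject to $\|\tilde w-w\|\le\delta$.
\begin{itemize}
\item $\Sc$ also requires $\|\tilde\beta\|\le\|\beta\|$. It allows shrinking coefficients, deleting nonrobust features, and rotating within an eigenspace of $\Sigma$.
\item $\Sr$ instead requires $\|\tilde w\|=\|w\|$, that is, $\kappa=1$. These rotations leave the marginal distributions of both input and label unchanged.
\item $\Sa$ imposes no further condition.
\end{itemize}
A learner is \emph{$\mathcal S$-monotone} if it is consistent at every $w\in\mathcal W$ and $R_N(w,\tilde w)$ is nonincreasing in $N$ for every $w\in\mathcal W$ and every shift of $w$ in $\mathcal S$.

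\subsection{General spectra}

Assign the values $\eta=1,\ 2/3,\ 1/2$ to $\Sc,\ \Sr,\ \Sa$ respectively, and define
\begin{equation}
\mathcal E_\eta(N)=\max_{k\ge1}\ \min\Big\{\frac{\sigma^2k}{N},\ s_k^{\eta}\Big\}.
\end{equation}
Up to constants, $\mathcal E_1$ is the classical minimax risk with no monotonicity requirement.

\begin{theorem}\label{thm:three}
There are constants $c=c(\delta)>0$ and $C=C(\delta,\sigma)$ such that, for every spectrum and each of the three families $\mathcal S$:
\begin{enumerate}
\item[(a)] every $\mathcal S$-monotone learner has $\sup_{\mathcal W}R_N\ge c\,\mathcal E_\eta(N)$ for all $N\ge1$;
\item[(b)] some $\mathcal S$-monotone learner has $\sup_{\mathcal W}R_N\le C\,\mathcal E_\eta(N)$ for all $N\ge1$.
\end{enumerate}
Part (a) uses only concepts with $\|w\|\ge1/2$, and hence only shifts with $\kappa\cos\theta\ge1-2\delta$.
\end{theorem}

Appendices~\ref{app:lower} and~\ref{app:upper} contain the proof, and Table~\ref{tab} lists the resulting scaling laws. The effect is also present in a two-scale model with eigenvalues $1$ and $s$. When high-variance features are few, the best risk has a plateau of height $s$. Monotonicity raises it to order $s^{2/3}$ for $\Sr$ and $s^{1/2}$ for $\Sa$.

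\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
More data must never hurt under & Minimax risk & $\alpha=2$\\
\midrule
No shift, or $\Sc$ & $N^{-\alpha/(\alpha+1)}$ & $N^{-2/3}$\\
Small rotations, $\Sr$ & $N^{-2\alpha/(2\alpha+3)}$ & $N^{-4/7}$\\
All small shifts, $\Sa$ & $N^{-\alpha/(\alpha+2)}$ & $N^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{\textbf{A weak phase can change the scaling law.} Entries are optimal in-distribution rates over $\mathcal W$ for $s_i=i^{-\alpha}$. The exponents do not depend on the radius $\delta$.}
\label{tab}
\end{table}

The values of $\eta$ have a simple origin. A learner that fits $k$ features has variance about $\sigma^2k/N$ and worst-case bias about $\sqrt{s_k}$. For $\Sa$, Eq~\eqref{eq:key} forces the risk to exceed a multiple of the bias itself, which gives $\eta=1/2$.

For rotations, the curvature of the sphere helps. A rotation through distance $d$ has a component of order $d^2$ along $-w$. A learner that \emph{inflates} its estimate by a factor $1+t$ therefore adds about $td^2$ to the shifted risk, and it can remove this term gradually as data arrives. The constraint becomes $R+td^2\gtrsim d\sqrt{s_k}$ for all small $d$, that is, $Rt\gtrsim s_k$. Inflation itself costs $t^2\lesssim R$, so $R\gtrsim s_k^{2/3}$. Theorem~\ref{thm:three} shows that this strategy works and that no learner improves on its rate.

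\subsection{Power-law spectra}

A minimax bound might reflect only a few hard concepts that change with $N$. Indeed, in nonparametric regression an estimator can beat the minimax rate at every fixed parameter~\cite{blz}. The next theorem shows that monotone learners behave differently. Define
\begin{equation}
r^*_N=(2\delta)^{\frac{2}{\alpha+2}}\Big(\frac{\sigma^2J_\alpha}{N}\Big)^{\frac{\alpha}{\alpha+2}},
\qquad
J_\alpha=\int_0^1(1-t^{\alpha/2})^2\,dt=\frac{\alpha^2}{(\alpha+1)(\alpha+2)} .
\end{equation}

\begin{theorem}\label{thm:every}
Let $s_i=i^{-\alpha}$ for all $i\ge1$, with $\alpha>0$.
\begin{enumerate}
\item[(a)] Every $\Sa$-monotone learner has $\sup_{\mathcal W}R_N\ge(1-o(1))r_N^*$. Some $\Sa$-monotone learner has $\sup_{\mathcal W}R_N=(1+o(1))r^*_N$.
\end{enumerate}
Now fix $w=\Sigma^{1/2}\beta$ with $\|\beta\|<1$, and suppose that $\E_w\|\hat w_N\|^4$ is bounded by a polynomial in $N$ for all large $N$.
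\begin{enumerate}
\item[(b)] If $\alpha>1$ and the learner is $\Sa$-monotone, then
\[
\liminf_{N\to\infty}\frac{R_N(w)}{r_N^*}\ge\big(1-\|\beta\|^2\big)^{1/(\alpha+2)} .
\]
\item[(c)] If $\alpha>3/2$, $w\neq0$ and the learner is $\Sr$-monotone, then $\liminf_N N^{2\alpha/(2\alpha+3)}R_N(w)>0$.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:every} and~\ref{app:upper} contain the proof. The condition $\alpha>1$ says that the inputs have finite total variance. Parts (b) and (c) apply even when the label depends only on the first feature, where least squares on that feature has risk $O(1/N)$. The learner cannot detect a faint signal spread over many low-variance features, yet such a signal is large enough to break monotonicity. It must therefore fit those features whether or not they carry signal.

One might try to escape by asking only that each learning curve be \emph{eventually} nonincreasing, with a starting point that depends on the concept and the shift. The radius $\delta$ could depend on the concept as well. For unrestricted small shifts, neither relaxation improves the exponent.

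\begin{theorem}\label{thm:fast}
Let $s_i=i^{-\alpha}$ with $\alpha>0$. Suppose that $\sup_{\mathcal W}R_N\le CN^{-q}$ for all $N\ge1$, where $\frac{\alpha}{\alpha+2}<q\le\frac{\alpha}{\alpha+1}$, and let $u>\alpha(1-q)/2$. There is a dense $G_\delta$ set of coefficient vectors $\beta$ in the unit ball with the following property. For every $\delta>0$ there is a single $\tilde w$ with $\|\tilde w-w\|\le\delta$ and
\[
R_N(w,\tilde w)\le\lim_{n\to\infty}R_n(w,\tilde w)-N^{-u}\qquad\text{for infinitely many }N .
\]
In particular, this learning curve rises infinitely often.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For a rate-optimal learner, $q=\alpha/(\alpha+1)$ and $u$ can be arbitrarily close to $q/2$. The harm done by further data is then almost the square root of the in-distribution minimax risk.

\section{Related works}

The phase diagram that we start from is due to Ref~\cite{nsn}, whose theory concerns ridge regression. Nonmonotonic dependence on context length has since been analyzed in in-context continual learning~\cite{ldh}. Patil, Du and Tibshirani~\cite{pdt} prove that the asymptotic risk of ridge regression is monotone under shift when the penalty is tuned to the test distribution. Our learners must serve a whole family of test distributions at once. We are not aware of earlier lower bounds, over all learners, on the cost of monotonicity under concept shift.

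Without shift, optimal regularization gives monotonicity in isotropic linear models~\cite{nvkm}. Pestov~\cite{pestov} constructs a consistent monotone classifier, and Bousquet et al.~\cite{bousquet} make any classifier monotone at the cost of a constant factor in sample size and an additive $O(\sqrt{\log N/N})$ in error. We borrow from these two works the device of updating only at selected sample sizes. In our model, in-distribution monotonicity costs at most a constant factor by Theorem~\ref{thm:three}, so the polynomial losses are due to the shift.

Lower bounds on the bias-variance trade-off were developed by Low~\cite{low} and by Derumigny and Schmidt-Hieber~\cite{dsh}. The latter is the closest technical work. It bounds worst-case integrated variance in terms of worst-case integrated bias in the white noise model, and our Lemma~\ref{lem:cube} is an inequality of the same kind. Our problem also requires handling a constraint on only the part of the bias orthogonal to the unknown concept, and we obtain a sharp constant and bounds at each fixed concept.

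Several other ingredients are classical. The filter and the least favorable amplitudes behind $r_N^*$ are Pinsker's~\cite{pinsker}, used at a different bandwidth. Undetectable random-sign alternatives come from nonparametric testing~\cite{ingster}. The learner of Theorem~\ref{thm:full} is a rescaled debiased estimator, and variance formulas like the first identity in Eq~\eqref{eq:U} are familiar from debiasing~\cite{jm}.

\section{Conclusion and outlook}

The weak phase of isotropic ridge regression can be extended to anisotropic Gaussian features, but in general not for free. We have determined the cost of the whole phase exactly for Gaussian tasks, and the minimax cost of small neighborhoods up to constants. For power-law features, no learner is both rate-optimal and monotone under all small rotations of the concept.

The costly shifts are those that can move signal into low-variance features. Shifts that do not increase the coefficient norm, which is the type plotted for the two-scale model in Ref~\cite{nsn}, cost only a constant factor. The isotropic theory cannot distinguish these cases, because there the coefficient norm and the prediction norm coincide.

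Our constructions use Gaussian features and knowledge of $\Sigma$, $\sigma$ and the shift family. We have not found the sharp constant for rotations. We also do not know whether the restrictions on $\alpha$ and the moment condition in Theorem~\ref{thm:every} are necessary.

\appendix

\section{The full weak phase}\label{app:full}

We prove Theorem~\ref{thm:full}. Let $Z\in\mathbb R^{P\times N}$ contain the whitened inputs and let $Y$ contain the labels. Then $m_N=(ZZ\tran+\sigma^2\Gamma^{-1})^{-1}ZY$, so
\begin{equation}\label{eq:M}
M_N=I-\sigma^2\,\E\big[(ZZ\tran+\sigma^2\Gamma^{-1})^{-1}\big]\Gamma^{-1}.
\end{equation}
This matrix is diagonal, because the law of $Z$ is unchanged by flipping the sign of a row. By the tower property,
\[
\E[m_Nm_N\tran]=\E[m_Nw\tran]=M_N\Gamma .
\]
The diagonal entries are positive for $N\ge1$, since $w_i$ is correlated with the observed product $z_iy$. They are nondecreasing in $N$, since $m_N$ is a martingale. Also $M_N\to I$, since the Bayes risk $\tr[(I-M_N)\Gamma]$ is at most the least squares risk $\sigma^2P/(N-P-1)$ for $N>P+1$. Hence $U_N\downarrow0$.

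\paragraph{Part (b).}
We have $\E\|M_N^{-1}m_N\|^2=\tr(\Gamma M_N^{-1})=1+U_N$. Therefore $\E\|\hat w_N^*\|^2=1/(1+U_N)$ and $\E[\hat w_N^*\mid w]=w/(1+U_N)$. Expanding $\E\|\hat w_N^*-\tilde w\|^2$ gives the stated formula, and the other claims follow from it.

\paragraph{Part (a).}
Let $h(w)$ be square-integrable with $\E\ip{h(w)}{w}=0$. For every real $t$, the shift $\tilde w=w+th(w)$ has $\kappa\cos\theta=1$. The task-averaged form of Eq~\eqref{eq:key} gives $2t\,\E\ip{b_N}{h}\le\E R_N$ for all $t$, so $\E\ip{b_N}{h}=0$. Thus $b_N$ lies in the span of the identity map in $L^2$. That is, $\E[\hat w_N\mid w]=aw$ for a constant $a$. Conditioning first on the data and then on $w$,
\[
\E\ip{\hat w_N}{M_N^{-1}m_N}=\E\ip{\hat w_N}{M_N^{-1}w}=a(1+U_N).
\]
By Cauchy--Schwarz, $\E\|\hat w_N\|^2\ge a^2(1+U_N)$. The risk is therefore at least
\[
a^2(1+U_N)-2a+1\ge\frac{U_N}{1+U_N}.
\]

\paragraph{Part (c).}
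Put $G=P\Gamma$, $\Psi=G^{1/2}ZZ\tran G^{1/2}/N$ and $\lambda_N=\sigma^2P/N\to\lambda=\gamma\sigma^2$. Equation~\eqref{eq:M} reads $I-M_N=\lambda_N\E(\Psi+\lambda_N)^{-1}$. By permutation symmetry, $M_N$ equals a scalar $M_{N,\tau}$ on group $\tau$.

We use the following case of the theorem of Rubio and Mestre~\cite{rm}. For fixed $\lambda>0$, bounded $G$ and deterministic $\Theta$ of bounded trace norm, almost surely
\[
\tr\Theta\Big[(\Psi+\lambda)^{-1}-\Big(\tfrac{G}{1+\gamma\nu}+\lambda\Big)^{-1}\Big]\to0,
\quad\text{where }\nu>0\text{ solves }
\nu=\tfrac1P\tr G\Big(\tfrac{G}{1+\gamma\nu}+\lambda\Big)^{-1}.
\]
Set $U=\lambda(1+\gamma\nu)$. The equation for $\nu$ becomes Eq~\eqref{eq:U}, with $\mathcal R_{\rm B}=\lambda\nu$. Its positive solution is unique, because $\gamma(\sigma^2+\mathcal R_{\rm B})/U$ is strictly decreasing in $U$.

Take $\Theta$ to be the normalized projection onto group $\tau$. The resolvent is bounded and uniformly Lipschitz near $\lambda$, so $1-M_{N,\tau}\to U/(g_\tau+U)$. It follows that
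\[
U_N=\sum_\tau\pi_\tau(M_{N,\tau}^{-1}-1)\to\sum_\tau\frac{\pi_\tau U}{g_\tau}=U,
\qquad
\sum_\tau\pi_\tau(1-M_{N,\tau})\to\mathcal R_{\rm B},
\]
where the last sum is the Bayes risk. \qed

\section{Bias and variance under small shifts}\label{app:lower}

We suppress the index $N$ when it is fixed. We write $e_i$ for the coordinate vectors and $\Pi_S$ for the projection onto the coordinates in $S$.

\begin{lemma}\label{lem:bias}
Let $w\in\mathcal W$. An $\Sa$-monotone learner satisfies $\|b(w)\|\le R(w)/(2\delta)$. If $w\ne0$, an $\Sr$-monotone learner satisfies, for every $S$,
\begin{equation}\label{eq:rotbias}
\|\Pi_Sb(w)\|\le\frac{\|\Pi_Sw\|}{\|w\|}R(w)^{1/2}+\frac{2R(w)^{3/4}}{\min\{\delta,\|w\|\}} .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows by maximizing Eq~\eqref{eq:key} over $\|h\|\le\delta$.

For the second, put $r=\|w\|$ and $d_0=\min\{\delta,r\}$. Write $b=tw/r+b_\perp$ with $b_\perp\perp w$, so that $|t|\le\sqrt R$. It suffices to prove $\|b_\perp\|\le2R^{3/4}/d_0$. This is immediate if $b_\perp=0$ or $R>1$. Otherwise take $d=d_0R^{1/4}$ and
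\[
h=-\frac{d^2}{2r^2}\,w+d\sqrt{1-\frac{d^2}{4r^2}}\ \frac{b_\perp}{\|b_\perp\|}.
\]
Then $\|h\|=d\le\delta$ and $\|w+h\|=r$, so the shift belongs to $\Sr$. The square root is at least $1/2$, and Eq~\eqref{eq:key} gives $d\|b_\perp\|\le R+d^2\sqrt R/r$. Hence $\|b_\perp\|\le(1/d_0+d_0/r)R^{3/4}\le2R^{3/4}/d_0$.
\end{proof}

A \emph{cube} with center $w^0$, finite support $S$ and amplitudes $a_i>0$ is the set of concepts
\[
w^\varepsilon=w^0+\sum_{i\in S}\varepsilon_ia_ie_i,\qquad\varepsilon\in\{\pm1\}^S .
\]
Let $\avg$ denote the uniform average over $\varepsilon$, and put
\[
\bar R=\avg R(w^\varepsilon),\qquad A=\sum_{i\in S}a_i^2,\qquad\phi_i=\frac{Na_i^2}{\sigma^2},\qquad L_i=\frac{\avg(\varepsilon_i\,\E_{w^\varepsilon}\hat w_i)}{a_i}.
\]
The number $L_i$ measures how strongly the learner responds to coordinate $i$.

\begin{lemma}\label{lem:cube}
Suppose $N\ge1$ and $\phi=\max_i\phi_i\le1/16$. Every learner satisfies
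\begin{equation}\label{eq:cube}
\bar R\ge(1-8\phi)\frac{\sigma^2}{N}\sum_{i\in S}L_i^2,
\qquad
\avg\|\Pi_Sb(w^\varepsilon)\|\ge\Big(\sum_{i\in S}a_i^2(1-L_i)^2\Big)^{1/2}.
\end{equation}
In particular, if the amplitudes are equal, then
\begin{equation}\label{eq:either}
\bar R\ge\frac{\sigma^2|S|}{8N}\qquad\text{or}\qquad\avg\|\Pi_Sb(w^\varepsilon)\|\ge\frac{\sqrt A}{2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi^2(w',w)$ be the $\chi^2$-divergence between the laws of the training data. Integrating first over the noise and then over the input gives
\[
1+\chi^2(w',w)=\big(\E\, e^{\ip{w'-w}{z}^2/\sigma^2}\big)^N=\big(1-2\|w'-w\|^2/\sigma^2\big)^{-N/2}
\]
whenever $2\|w'-w\|^2<\sigma^2$. Cauchy--Schwarz gives the Hammersley--Chapman--Robbins inequality
\begin{equation}\label{eq:hcr}
(\E_{w'}\hat w_i-\E_w\hat w_i)^2\le\chi^2(w',w)\,\Var_w(\hat w_i).
\end{equation}
Take $w=w^\varepsilon$, and obtain $w'$ by flipping $\varepsilon_i$. By Bernoulli's inequality,
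\[
\chi^2=(1-8\phi_i/N)^{-N/2}-1\le(1-8\phi_i)^{-1/2}-1\le\frac{4\phi_i}{1-8\phi_i}.
\]
The average of $\varepsilon_i(\E_w\hat w_i-\E_{w'}\hat w_i)$ is $2a_iL_i$. Jensen's inequality and Eq~\eqref{eq:hcr} therefore give $\avg\Var(\hat w_i)\ge(1-8\phi)\sigma^2L_i^2/N$. Summing over $i$ proves the first bound.

Next, $\avg(\varepsilon_ib_i)=a_i(L_i-1)$, so the second bound follows from convexity of the norm. Finally, by the triangle inequality, one of $\sum L_i^2$ and $\sum(1-L_i)^2$ is at least $|S|/4$. This gives Eq~\eqref{eq:either}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:three}(a).}
Let $k$ attain the maximum in $\mathcal E=\mathcal E_\eta(N)$, and note that $\mathcal E\le1$. Take $S=\{2,\dots,k\}$ if $k\ge2$ and $S=\{1\}$ if $k=1$. Use the cube with
\[
w^0=\tfrac34e_1,\qquad a_i^2=\tfrac1{16}\min\{s_k/k,\ \sigma^2/N\}.
\]
Then $\phi\le1/16$ and $A\le\sum a_i^2/s_i\le1/16$. Every vertex therefore lies in $\mathcal W$ and has norm at least $1/2$. Since $|S|\ge k/2$, we have $32A\ge\min\{s_k,\sigma^2k/N\}$. As $s_k\le1$ and $\eta\le1$, this implies $(32A)^\eta\ge\mathcal E$.

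The first alternative in Eq~\eqref{eq:either} gives $\bar R\ge\mathcal E/16$. Assume the second.
\begin{itemize}
\item If $\eta=1$ or $k=1$, then $32A\ge\mathcal E$. From $\|b\|\le\sqrt R$ we get $\bar R\ge A/4$.
\item For $\Sa$, Lemma~\ref{lem:bias} gives $\bar R\ge\delta A^{1/2}$.
\item For $\Sr$ with $k\ge2$, we have $\|\Pi_Sw^\varepsilon\|=\sqrt A$. Equation~\eqref{eq:rotbias} and concavity give
\[
\tfrac12\sqrt A\le2\sqrt{A\bar R}+\tfrac2\delta\bar R^{3/4}.
\]
Hence $\bar R\ge1/64$ or $\bar R\ge(\delta/8)^{4/3}A^{2/3}$.
\end{itemize}
In each case $\sup_{\mathcal W}R\ge\bar R\ge c(\delta)\,\mathcal E$. \qed

\paragraph{Proof of Theorem~\ref{thm:fast}.}
The assumptions on $q$ give $q/2\le\alpha(1-q)/2<q$. Decreasing $u$ strengthens the claim, so we may assume $u<q$. Define
\[
F_n=\{\beta:\|\beta\|\le1,\ \|b_N(\Sigma^{1/2}\beta)\|\le nN^{-u}\text{ for all }N\ge1\}.
\]
Summing Eq~\eqref{eq:hcr} over $i$ shows that $b_N$ is continuous on $\mathcal W$. Hence $F_n$ is closed.

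Suppose that $F_n$ has nonempty interior relative to the unit ball. It then contains a closed ball of some radius $\varrho>0$. Center a cube at the corresponding concept, with $S=\{1,\dots,k\}$ and
\[
k=\lceil9CN^{1-q}/\sigma^2\rceil,\qquad a_i^2=\min\{\varrho^2s_k/k,\ \sigma^2/(16N)\}.
\]
The coefficient vectors of all its vertices lie in $F_n$. The first alternative in Eq~\eqref{eq:either} contradicts $\bar R\le CN^{-q}$. The second gives $nN^{-u}\ge\sqrt A/2\ge c'N^{-\alpha(1-q)/2}$ for a constant $c'>0$, which fails for large $N$. Thus every $F_n$ is nowhere dense.

By Baire's theorem, the complement of $\bigcup_nF_n$ is a dense $G_\delta$ set. On it, $\sup_NN^u\|b_N(w)\|=\infty$. The uniform boundedness principle provides $h$ with $\sup_NN^u|\ip{b_N(w)}{h}|=\infty$. After rescaling and a possible change of sign, $\|h\|=\delta$ and $\limsup_NN^u\ip{b_N(w)}{h}=+\infty$. Since $N^uR_N(w)\to0$, Eq~\eqref{eq:risk} proves the claim with $\tilde w=w+h$. \qed

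\section{Lower bounds at a fixed concept}\label{app:every}

We prove the lower bounds of Theorem~\ref{thm:every}. The following lemma transfers a bound from a cube to its center.

\begin{lemma}\label{lem:center}
Consider a sequence of cubes with a fixed center $w^0$, and let $f_N$ be a positive constant times a negative power of $N$. Suppose that $\E_{w^0}\|\hat w_N\|^4$ is polynomially bounded for large $N$, and that for some $c>0$,
\[
\sum_{i\in S}\phi_i^2+NA^2=O(N^{-c}),\qquad A=o(f_N),\qquad\bar R\ge(1-o(1))f_N .
\]
Then $R_N(w^0)\ge(1-o(1))f_N$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the likelihood ratio of the uniform mixture over the cube with respect to $w^0$, and let $p=\lceil\log^2N\rceil$. We first show that $\|\Lambda\|_p\le1+o(1)$, with the norm taken under $w^0$.

Let $\Delta^1,\dots,\Delta^p$ be independent copies of $w^\varepsilon-w^0$, with signs $\varepsilon^1,\dots,\varepsilon^p$. For one observation, the likelihood ratio of $w^0+\Delta$ is $\exp(\xi\ip{\Delta}{z}/\sigma^2-\ip{\Delta}{z}^2/2\sigma^2)$. Multiplying $p$ such ratios and integrating over $\xi$ gives $\exp(z\tran Kz/2)$, where
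\[
K=\sigma^{-2}\sum_{l\ne m}\Delta^l(\Delta^m)\tran,\qquad\|K\|_F\le p^2A/\sigma^2 .
\]
For large $N$ we have $\|K\|_F\le1/2$ and $p\phi_i\le1/2$ for all $i$. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$,
\[
\E_{w^0}\Lambda^p=\avg\det(I-K)^{-N/2}\le e^{Np^4A^2/(2\sigma^4)}\avg e^{N\tr K/2}.
\]
Here $N\tr K=\sum_i\phi_i(D_i^2-p)$, where the sums $D_i=\sum_l\varepsilon_i^l$ are independent. With $g\sim\mathcal N(0,1)$,
\[
\avg e^{\phi_iD_i^2/2}=\E\cosh^p(\sqrt{\phi_i}\,g)\le(1-p\phi_i)^{-1/2}\le e^{p\phi_i/2+p^2\phi_i^2/2}.
\]
Consequently
\[
\log\|\Lambda\|_p\le\frac p2\sum_i\phi_i^2+\frac{Np^3A^2}{2\sigma^4}\longrightarrow0 .
\]

Now let $Q=\|\hat w_N-w^0\|^2$. Minkowski's inequality gives $\sqrt{\bar R}\le(\E_{w^0}\Lambda Q)^{1/2}+\sqrt A$. Combining this with H\"older's inequality,
\[
(1-o(1))f_N\le\E_{w^0}\Lambda Q\le\|\Lambda\|_p\,(\E_{w^0}Q^2)^{1/p}\,R_N(w^0)^{1-2/p}.
\]
The moment condition makes the middle factor at most $1+o(1)$. Since $f_N^{1/(1-2/p)}=(1+o(1))f_N$, the lemma follows.
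\end{proof}

\paragraph{Parts (a) and (b).}
Fix $w^0=\Sigma^{1/2}\beta^0$ with $\|\beta^0\|<1$. Choose $0<\varrho<(1-\|\beta^0\|^2)^{1/2}$ and $0<\zeta<J_\alpha$. Define real numbers
\[
\mu=\Big(\frac{\sigma^2J_\alpha}{2\delta\varrho N}\Big)^{\frac{\alpha}{\alpha+2}},\qquad k=\mu^{-2/\alpha},
\qquad\text{so that}\qquad
\frac{\sigma^2J_\alpha k}{N}=2\delta\varrho\mu=\varrho^{\frac2{\alpha+2}}r_N^* .
\]
Let $S=\{i:\zeta k\le i<k\}$. All sums below run over $S$. Put
\[
\ell_i=1-\frac{\mu}{\sqrt{s_i}}=1-\Big(\frac ik\Big)^{\alpha/2},\qquad H=\sum\ell_i(1-\ell_i),\qquad a_i^2=\frac{\varrho^2\mu^2}{H}\,\frac{\ell_i}{1-\ell_i}.
\]
Then $\sum a_i^2(1-\ell_i)^2=\varrho^2\mu^2$, or equivalently $\sum a_i^2/s_i=\varrho^2$. The coefficient vector of each vertex has squared norm at most $\|\beta^0\|^2+\varrho^2+2\varrho\|\Pi_S\beta^0\|$. The last term tends to zero, so the cube lies in $\mathcal W$ for large $N$. Since $H\asymp k$ and $N\mu\asymp k$,
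\begin{equation}\label{eq:sizes}
\max_ia_i^2=O(\mu^2/k),\qquad\phi=O(\mu),\qquad A=O(\mu^2).
\end{equation}

Suppose that $\bar R\le2\delta\varrho\mu$. Lemma~\ref{lem:bias} and Eq~\eqref{eq:cube} give $\sum a_i^2(1-L_i)^2\le\varrho^2\mu^2$. By Cauchy--Schwarz,
\[
\sum\ell_i(1-L_i)=\frac{H}{\varrho^2\mu^2}\sum a_i^2(1-\ell_i)(1-L_i)\le H .
\]
This says that $\sum\ell_iL_i\ge\sum\ell_i^2$, and Cauchy--Schwarz again gives $\sum L_i^2\ge\sum\ell_i^2$. As a Riemann sum, $\sum\ell_i^2\ge(J_\alpha-\zeta-o(1))k$. The first bound in Eq~\eqref{eq:cube} now yields
\begin{equation}\label{eq:sharp}
\bar R\ge(1-o(1))\,(1-\zeta/J_\alpha)\,\varrho^{2/(\alpha+2)}\,r_N^* .
\end{equation}
If instead $\bar R>2\delta\varrho\mu$, then Eq~\eqref{eq:sharp} holds trivially.

For the lower bound in (a), take $\beta^0=0$ and let $\zeta\to0$ and $\varrho\to1$ after $N\to\infty$.

For (b), Eq~\eqref{eq:sizes} gives $\sum\phi_i^2+NA^2=O(k\mu^2)=O(k^{1-\alpha})$. This decays polynomially in $N$ when $\alpha>1$. Also $A=o(r^*_N)$. Lemma~\ref{lem:center} therefore transfers Eq~\eqref{eq:sharp} to $R_N(w^0)$. Letting $\zeta\to0$ and $\varrho^2\to1-\|\beta^0\|^2$ proves (b).

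\paragraph{Part (c).}
Take $w^0\ne0$ and $\varrho$ as above. Let
\[
k=\lceil N^{3/(2\alpha+3)}\rceil,\qquad S=\{k+1,\dots,2k\},\qquad a_i^2=\varrho^2s_{2k}/k .
\]
Then $\sum a_i^2/s_i\le\varrho^2$, so the cube again lies in $\mathcal W$ for large $N$. We have $A\asymp k^{-\alpha}$, $\phi\asymp k^{-\alpha/3}$ and $k/N\asymp A^{2/3}\asymp N^{-2\alpha/(2\alpha+3)}$. For large $N$, every vertex satisfies $\|w^\varepsilon\|\ge\|w^0\|/2$ and $\|\Pi_Sw^\varepsilon\|\le\sqrt{s_k}=O(\sqrt A)$.

By Eqs~\eqref{eq:either} and~\eqref{eq:rotbias}, either $\bar R\ge\sigma^2k/(8N)$, or $\sqrt A\le C'(\sqrt{A\bar R}+\bar R^{3/4})$ with $C'$ independent of $N$. Both cases give $\bar R\ge c'N^{-2\alpha/(2\alpha+3)}$ for some $c'>0$. Finally, $A=o(A^{2/3})$, and $\sum\phi_i^2+NA^2=O(k^{1-2\alpha/3})$ decays polynomially when $\alpha>3/2$. Lemma~\ref{lem:center} completes the proof. \qed

\section{Monotone learners}\label{app:upper}

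Let $\Pi_k$ project onto the first $k$ coordinates. For $n\ge k+2$, let $\bar w^{k,n}$ be least squares on the first $k$ features and the first $n$ samples. The omitted features act as independent Gaussian noise. The formula for the mean of an inverse Wishart matrix then gives
\begin{equation}\label{eq:ols}
\E\bar w^{k,n}=\Pi_kw,\qquad\operatorname{Cov}\bar w^{k,n}=\frac{\sigma^2+\|w-\Pi_kw\|^2}{n-k-1}\,\Pi_k .
\end{equation}
On $\mathcal W$ we have $\|w\|\le1$ and $\|w-\Pi_kw\|^2\le s_{k+1}$.

Our learners work in stages. Stage $j$ uses $n_j$ samples, where $n_j$ is nondecreasing and tends to infinity. Write $R^j$ and $b^j$ for its in-distribution risk and bias. Given $N$ samples, the learner runs the last stage with $n_j\le N$. Before the first stage it outputs $\pm2\delta e_1$ with a fair random sign.

We will make the first stage have risk at most $\delta^2$ on $\mathcal W$. Its shifted risk is then at most $4\delta^2$, while the initial guess has shifted risk $4\delta^2+\|\tilde w\|^2$. (The initial guess $0$ works equally well whenever $\|\tilde w\|\ge2\delta$.) By Eq~\eqref{eq:risk}, monotonicity thus reduces to showing that
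\begin{equation}\label{eq:step}
R^j-R^{j+1}\ge2\ip{b^j-b^{j+1}}{h}
\end{equation}
for all $j$, all $w\in\mathcal W$ and all permitted $h=\tilde w-w$.

\paragraph{Proof of Theorem~\ref{thm:three}(b).}
For $j\ge0$ define
\[
\omega_j=\frac{\min\{\sigma^2,\delta^2\}}{162}\,16^{-j},\qquad k_j=\#\{i:s_i^\eta>\omega_j\}\ge1,\qquad n_j=k_j+1+\Big\lceil\frac{\sigma^2k_j}{40\,\omega_j}\Big\rceil .
\]
Stage $j$ outputs $(1+t_j)\bar w^{k_j,n_j}$, where $t_j=\sqrt{\omega_j}$ for $\Sr$ and $t_j=0$ for the other two families.

The tail $v^j=w-\Pi_{k_j}w$ satisfies $\|v^j\|^2\le\omega_j^{1/\eta}\le\omega_j\le\sigma^2$. The number inside the ceiling is at least one, and $(1+t_j)^2\le2$. By Eq~\eqref{eq:ols}, the total variance lies between $20\omega_j$ and $160\omega_j$. The bias is
\[
b^j=t_j\Pi_{k_j}w-v^j=t_jw-(1+t_j)v^j,
\]
so $\|b^j\|^2\le2\omega_j$. Hence $20\omega_j\le R^j\le162\omega_j$. This gives $R^0\le\delta^2$, consistency, and $R^j-R^{j+1}\ge9\omega_j$. We now bound the right side of Eq~\eqref{eq:step}.
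\begin{itemize}
\item For $\Sc$, it is at most $2\sum_{i>k_j}s_i|\beta_i||\tilde\beta_i-\beta_i|\le4\omega_j$.
\item For $\Sa$, it is at most $2\delta\|v^j-v^{j+1}\|\le2\delta\|v^j\|\le2\delta\omega_j$.
\item For $\Sr$, we have $2\ip{w}{h}=-\|h\|^2$. Also $b^j-b^{j+1}$ differs from $\frac34\omega_j^{1/2}w$ by a vector of norm at most $\sqrt2\,(\omega_j^{3/4}+\omega_{j+1}^{3/4})\le2\omega_j^{3/4}$. The right side is therefore at most
\[
-\tfrac34\omega_j^{1/2}\|h\|^2+4\omega_j^{3/4}\|h\|\le\tfrac{16}3\omega_j .
\]
\end{itemize}
Each bound is below $9\omega_j$, so the learner is monotone.

It remains to bound the risk. Given $N\ge1$, let $j$ be the smallest index with $N<n_j$. Since $n_j\le2k_j+\sigma^2k_j/(20\omega_j)\le\sigma^2k_j/\omega_j$, the choice $k=k_j$ shows that $\mathcal E_\eta(N)\ge\omega_j$. If $j\ge1$, the risk is at most $162\cdot16\,\omega_j$. If $j=0$, it is at most $2\le(2/\omega_0)\mathcal E_\eta(N)$. \qed

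\paragraph{Proof of the upper bound in Theorem~\ref{thm:every}(a).}
For $j\ge j_0$, with $j_0$ large, define
\[
\mu_j=j^{-2},\qquad\ell_i^j=(1-\mu_j/\sqrt{s_i})_+,\qquad k_j=\#\{i:\ell_i^j>0\},
\]
\[
V_j=2\delta\mu_j+j^{-5/2},\qquad n_j=k_j+1+\Big\lceil\frac{\sigma^2}{V_j}\sum_i(\ell_i^j)^2\Big\rceil .
\]
Stage $j$ outputs the vector with coordinates $\ell_i^j\,\bar w_i^{k_j,n_j}$. Its bias has coordinates $-\min\{\sqrt{s_i},\mu_j\}\beta_i$. Therefore
\[
\|b^j\|\le\mu_j,\qquad\|b^j-b^{j+1}\|\le\mu_j-\mu_{j+1}.
\]
The omitted signal power is at most $\mu_j^2$, and rounding changes the variance by a relative amount $O(V_j)$. Equation~\eqref{eq:ols} thus gives $R^j=V_j+O(j^{-4})$, uniformly on $\mathcal W$. For $\|h\|\le\delta$,
\[
R^j-R^{j+1}-2\ip{b^j-b^{j+1}}{h}\ge j^{-5/2}-(j+1)^{-5/2}-O(j^{-4}).
\]
The first two terms together have order $j^{-7/2}$. For $j_0$ large enough, Eq~\eqref{eq:step} holds for all $j\ge j_0$ and $R^{j_0}\le\delta^2$.

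Finally, $\sum_i(\ell_i^j)^2\sim J_\alpha\mu_j^{-2/\alpha}$, so $n_j\sim\sigma^2J_\alpha\mu_j^{-1-2/\alpha}/(2\delta)$. Hence $R^j\sim2\delta\mu_j\sim r^*_{n_j}$, uniformly on $\mathcal W$. Since $n_{j+1}/n_j\to1$, we obtain $\sup_{\mathcal W}R_N\sim r_N^*$ along all sample sizes. \qed

\end{document}
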